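# A Localization Transition for Joint Maximum Likelihood in Generalized Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized latent factor models are commonly fitted to incomplete mixed data by maximizing a joint likelihood over bounded low-rank matrices. Entrywise guarantees for this estimator assume that the rank is known and that every factor is well above the noise. This paper studies fitted factors that are weak or absent. For one fitted factor, we find the exact limit of the maximized likelihood and locate a sharp phase transition. On one side, the estimator matches principal component analysis in likelihood and is entrywise consistent. On the other, it overfits a few rows or columns, is entrywise inconsistent, and can miss a factor that principal component analysis finds. The second phase never occurs for normal data, but it occurs for binomial and Poisson data under every parameter bound. For any number of true factors, we also prove that one spare factor destroys entrywise consistency when the discrete data matrix is sufficiently tall.

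## 1 Introduction

Incomplete matrices with binary, ordinal, count and continuous columns are often analyzed by fitting a low-rank matrix of natural parameters by maximum likelihood. The method is called joint maximum likelihood in psychometrics (Chen, Li and Zhang, 2020), exponential-family principal component analysis in machine learning (Collins et al., 2001), and interactive fixed effects estimation in econometrics (Chen, Fernández-Val and Weidner, 2021). Its mean squared error has minimax order (Chen and Li, 2022a).

Prediction of individual entries needs more. Chen and Li (2022b) constructed entrywise consistent estimators for the generalized latent factor model (GLFM), and argued that the constrained joint maximum likelihood estimator (CJMLE) inherits their bound. Wang (2022) gave distributional theory for likelihood maximizers. Huang and Gu (2026) obtained sharp rowwise results for warm-started gradient descent, allowing signals within logarithmic factors of the noise level. These results assume that the working rank is correct and that the weakest factor dominates the noise. In practice the rank is unknown, and the last fitted factor is often weak or absent.

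For complete normal data this regime is well understood, because maximum likelihood is principal component analysis (PCA). The likelihood ratio has a Tracy–Widom null law (Johnstone, 2001), and a factor is found exactly when it exceeds the threshold of Baik, Ben Arous and Péché (2005); see also Benaych-Georges and Nadakuditi (2012). Spare factors are harmless under independent normal noise (Moon and Weidner, 2015), though not under all dependent noise (Barigozzi and Cho, 2020).

One expects the same for a GLFM. A factor at the noise level moves each entry by about $n^{-1/2}$, and on that scale the log-likelihood is quadratic. Channel universality results confirm this when the candidate matrices are also restricted to that scale (Lesieur et al., 2015; Grant et al., 2025).

The CJMLE has no such restriction. We show that universality can fail for it, and for one fitted factor we determine when. There are three main results.

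1. The maximized likelihood has a limit given by a variational formula for a single row or column. The formula also gives the overlap with the true factor.
2. An index computed from this formula decides entrywise consistency. The global maximizer is consistent when the index is below one and inconsistent when it is above one.
3. With any number of true factors, an overestimated rank makes the CJMLE entrywise inconsistent for discrete data once $n/p$ exceeds a constant.

To our knowledge, this is the first exact analysis of the CJMLE at the noise level. It plays a role similar to that of Sur and Candès (2019) for logistic regression, but the optimization here is non-convex. A related competition between localized and delocalized vectors appears in large deviations of random matrices (Augeri et al., 2021; Cook et al., 2023).

Several tools are borrowed. Matching a Gaussian comparison bound with message passing follows Montanari and Richard (2016), the convergence argument follows Bolthausen (2014), and the interpolation follows Carmona and Hu (2006). Our resolvent estimates use the Schur complement method of Erdős et al. (2009). Two observations make these tools sufficient. Concavity of the log-likelihood forces the stability condition under which message passing attains the comparison bound. Also, an elementary estimate at the spectral edge turns near-optimality into entrywise control.

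Section 2 describes the model and the estimator. Section 3 explains the mechanism informally, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplement.

## 2 Mixed-data Factor Models

### 2.1 Notation

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_q$ is the $\ell_q$ norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The entrywise product is $\circ$. Positive constants $c,C$ do not depend on $n,p$, and $\mathsf L$ denotes a power of $\log n$. All three may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Problem Setup

Column $j$ of an $n\times p$ data matrix has a type $t_j$. Given $M^*=(m^*_{ij})$, the entries $Y_{ij}$ are independent, with density $\exp\{ym^*_{ij}-b_{t_j}(m^*_{ij})\}$ with respect to a base measure depending on the type. We observe $Y_{ij}$ when $\omega_{ij}=1$. The entries of $\Omega=(\omega_{ij})$ are Bernoulli($\pi$), independent of each other and of everything else. A subscript $j$ often abbreviates $t_j$.

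**Normal model.** $b(m)=m^2/2$.

**Binomial model.** $b(m)=N\log(1+e^m)$. The case $N=1$ is the logistic model.

**Poisson model.** $b(m)=e^m$.

A known offset can be absorbed into $b$. Put
$$Z_{ij}=Y_{ij}-b_j'(0),\qquad \Lambda_t(m)=b_t(m)-b_t(0)-b_t'(0)m .$$
The log-likelihood ratio against the zero matrix is
$$L(M)=\sum_{i,j}\omega_{ij}\{Z_{ij}m_{ij}-\Lambda_j(m_{ij})\}.$$

### 2.3 Two Estimators

**CJMLE.** Given a working rank $R$ and a bound $D$, let $\hat M$ be any global maximizer of $L(\Theta A^T)$ over $\Theta\in\mathbb R^{n\times R}$ and $A\in\mathbb R^{p\times R}$ whose rows have norm at most $\sqrt D$. For $R=1$, the feasible set is $\{M:\operatorname{rank}M\le1,\ \|M\|_{\max}\le D\}$.

**PCA.** Let $\sigma_t^2=\pi b_t''(0)$. By PCA we mean the leading singular vectors of the standardized matrix
$$S=\big(\omega_{ij}Z_{ij}/(\sigma_j\sqrt n)\big)_{i,j}.$$

## 3 Localization of a Fitted Factor

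Suppose that $M^*=0$ and that $n$ is much larger than $p$. If the loadings are spread over many columns, each row fits one parameter to many observations. By Wilks' theorem, it gains about $1/2$ in log-likelihood. If the loadings sit on one fully observed binary column, each row can fit that entry almost perfectly and gain nearly $\log2\approx0.69$. The likelihood therefore prefers the localized fit.

A small bound $D$ does not remove this preference. With $k$ columns, the expected gain is $1/2$ plus a Bartlett (1937) correction of order $1/k$, which is positive for binomial and Poisson data.

When $p$ is comparable to $n$, spread-out loadings have an advantage of their own, because they can adapt to the noise. They reach $(\sqrt n+\sqrt p)^2/2$. A partly localized fit can collect some of both gains. The following statement summarizes the outcome.

**Theorem 1** (An informal and simplified version of Theorem 3). *Let $M^*=0$, $R=1$ and $p/n\to\gamma$. There are constants $\tau_c,\tau_r$, given by (3), with the following property. The CJMLE is entrywise consistent if $\tau_c<\sqrt\gamma<1/\tau_r$. It is entrywise inconsistent if $\sqrt\gamma<\tau_c$ or $\sqrt\gamma>1/\tau_r$.*

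## 4 Theoretical Results

### 4.1 Assumptions and useful quantities

**Assumption 1.** There are finitely many types. Each $b_t$ is finite on $\mathbb R$ with $b_t''>0$. The numbers $\pi\in(0,1]$ and $D>0$ are fixed.

**Assumption 2.** The working rank is one and $p/n\to\gamma\in(0,\infty)$. The types are drawn independently from a law that charges every type. For a fixed $\lambda\ge0$,
$$m^*_{ij}=\frac{\lambda\,\xi_i\alpha_j}{\sigma_j\sqrt p},$$
where the $\xi_i$ and $\alpha_j$ are standard normal, independent of each other and of the types.

The case $\lambda=0$ is a spare factor. The case $\lambda>0$ is a correctly specified factor at the noise level.

For $\rho,\rho'\in[0,1]$, define
$$B(\rho,\rho')=\max\big\{x_1+\sqrt\gamma\,y_1+\lambda x_2y_2:\ x,y\in\mathbb R^2,\ \|x\|\le\rho,\ \|y\|\le\rho'\big\},$$
and put $B_*=B(1,1)$. Maximizing over $x$ first, or over $y$ first, shows that $B$ increases with slope at least $1$ in $\rho$ and at least $\sqrt\gamma$ in $\rho'$. Elementary calculus gives
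$$B(\rho,\rho')=\rho+\sqrt\gamma\rho'\quad\text{if }\lambda^2\rho\rho'\le\sqrt\gamma,$$
and $B_*^2=(1+\lambda^2)(1+\gamma/\lambda^2)$ if $\lambda^2>\sqrt\gamma$. Thus $B_*$ is the familiar limit of the top singular value in a spiked model.

Next we define the gain from localization. A *null observation* of type $t$ is a copy of $(\omega,Z)$ generated at natural parameter zero. A *design* consists of $k\ge0$ types $t_1,\dots,t_k$ and real weights $a_1,\dots,a_k$. Take independent null observations of these types and an independent $g\sim N(0,1)$, and let
$$f(x)=\sum_{j=1}^k\omega_j\{Z_ja_jx-\Lambda_{t_j}(a_jx)\}.$$
The *column profile* is
$$\Gamma_c(\rho)=\sup\big\{\mathbb Ef(X):\ \mathbb EX^2=1,\ \mathbb E(Xg)\ge\rho,\ |a_jX|\le D\text{ for all }j\big\}.\tag{1}$$
The supremum is over all designs and all random variables $X$ jointly distributed with $g$ and the observations.

The *row profile* $\Gamma_r$ is defined in the same way, with two changes. The $k$ observations share one random type $t$, drawn from the type law, and $a_j$ is replaced by $a_j/\sigma_t$. With a single type, $\Gamma_r=\Gamma_c$. Both profiles are nonnegative, and neither depends on $\gamma$ or $\lambda$.

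Finally, set
$$\Phi(\lambda)=\sup_{0\le\rho\le1}\max\Big\{\Gamma_c(\rho)+\tfrac12B(\rho,1)^2,\ \ \gamma\Gamma_r(\rho)+\tfrac12B(1,\rho)^2\Big\},\tag{2}$$
$$\mathcal I(\lambda)=\sup_{0\le\rho<1}\max\Big\{\frac{2\Gamma_c(\rho)}{B_*^2-B(\rho,1)^2},\ \ \frac{2\gamma\Gamma_r(\rho)}{B_*^2-B(1,\rho)^2}\Big\},$$
$$\tau_c=\sup_{0\le\rho<1}\Big(\frac{\Gamma_c(\rho)}{1-\rho}-\frac{1+\rho}2\Big)_+,\qquad \tau_r=\sup_{0\le\rho<1}\Big(\frac{\Gamma_r(\rho)}{1-\rho}-\frac{1+\rho}2\Big)_+.\tag{3}$$
These quantities are finite by (D.1). Formula (2) defines an even convex function of $\lambda\in\mathbb R$, and $\Phi\ge B_*^2/2$.

### 4.2 Exact analysis with one fitted factor

**Theorem 2.** *Under Assumptions 1 and 2, $L(\hat M)/n\to\Phi(\lambda)$ in probability. If $\Phi$ is differentiable at $\lambda$, then the overlap*
$$\widehat{\mathrm{ov}}=\frac1{n\sqrt p}\sum_{i,j}\sigma_j\hat m_{ij}\xi_i\alpha_j$$
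*converges in probability to $\Phi'(\lambda)$.*

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\mathcal I(\lambda)>1$, there is $c>0$ such that w.h.p. some row or some column of $\hat M-M^*$ has mean square at least $c$. In particular, $\|\hat M-M^*\|_{\max}\ge\sqrt c$.*

*(b) If $\mathcal I(\lambda)<1$, then w.h.p.*
$$\|\hat M-M^*\|_{\max}\le\mathsf Ln^{-1/8},\qquad \big|2L(\hat M)-n\|S\|_2^2\big|\le\mathsf Ln^{1/2}.$$
*If also $\pi=1$ and $b_t'''(0)=0$ for all $t$, these bounds improve to $\mathsf Ln^{-1/2}$ and $\mathsf L$.*

**Remark 1.** The proof shows that $\|\hat M-M^*\|_F^2=O_p(n)$ in both phases. The order of the mean squared error therefore does not reveal the transition.

**Remark 2.** For complete logistic data with $\lambda=0$, the matrix $\sqrt nS$ has independent random signs. Hence $n\|S\|_2^2$ has Tracy–Widom fluctuations of order $n^{1/3}$ (Feldheim and Sodin, 2010). In phase (b), the likelihood ratio statistic $2L(\hat M)$ has the same limit law. In phase (a), a test calibrated by that law rejects the true null w.h.p.

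**Corollary 1** (Critical aspect ratios). *If $\tau_c<\sqrt\gamma<1/\tau_r$, then phase (b) holds for every $\lambda$. If $\sqrt\gamma<\tau_c$ or $\sqrt\gamma>1/\tau_r$, then phase (a) holds for every $\lambda\le\gamma^{1/4}$.*

**Corollary 2** (Missed factors). *Suppose that $\sqrt\gamma<\tau_c$ or $\sqrt\gamma>1/\tau_r$. There is $\lambda_1>\gamma^{1/4}$ such that $\widehat{\mathrm{ov}}\to0$ in probability for $\gamma^{1/4}<\lambda<\lambda_1$. For the same $\lambda$, the absolute cosines between the PCA vectors and $\xi,\alpha$ stay bounded away from zero w.h.p.*

Let $\psi_t(m)=2\Lambda_t(m)/\{b_t''(0)m^2\}$, with $\psi_t(0)=1$. Let $\psi_{\min}$ be its minimum over all types and $|m|\le D$.

**Corollary 3** (Specific models). *We always have $\tau_c,\tau_r\le1/\psi_{\min}-1$. Moreover:*

1. *For the normal model, $\tau_c=\tau_r=0$.*
2. *For any mixture of the three models that includes a binomial or Poisson type, $\tau_c,\tau_r>0$ for every $D$ and $\pi$.*
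3. *For the logistic model with $\pi=1$, write $\tau=\tau_c=\tau_r$. Then $\tau<0.95$ for $D\le6$, $\tau>0.57$ for $D\ge25$, and $\tau>1.5$ for all large $D$.*

For example, consider complete logistic data with no factor. A square matrix gives an entrywise consistent fit when $D\le6$. With scores and loadings bounded by $5$, the fit is inconsistent once $n/p$ has a limit above $3.1$. With a large enough bound, it is inconsistent at every aspect ratio.

### 4.3 Error analysis with an overestimated rank

The failure persists when true factors of any fixed number are present.

**Theorem 4.** *Suppose that Assumption 1 holds, that every type is normal, binomial or Poisson, and that the number of non-normal columns tends to infinity. Let $M^*=\Theta^*A^{*T}$ be deterministic with $r\ge0$ factors. Assume that for some $c_0>0$, all rows of $\Theta^*$ and $A^*$ have norm at most $\sqrt D-c_0$, and $A^{*T}A^*/p\succeq c_0I_r$. Fix a working rank $R>r$. Then there are constants $K_0,\epsilon_0>0$ such that, whenever $n\ge K_0p$,*
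$$\mathbb P\big(\|\hat M-M^*\|_{\max}>\epsilon_0\big)\to1 .$$

Thus the correct-rank assumption in the entrywise theory of the CJMLE cannot be replaced by an upper bound on the rank.

## 5 Discussions

For discrete data, a fitted factor can be spent on overfitting a few variables. Formula (2) weighs this gain against the gain from fitting the whole matrix, and the comparison decides entrywise consistency. One consequence is that maximum likelihood can need a stronger signal than PCA. Another is that a fitted factor dominated by a few discrete variables need not reflect any structure.

Several questions remain open. The sharp boundary is proved for one fitted factor, and Theorem 4 gives only a sufficient condition for failure in general rank. We do not treat the critical case $\mathcal I=1$ or the sparse regime $\pi\to0$. The exponent $1/8$ in Theorem 3 is probably not optimal. Finally, all results concern the global maximizer. A local algorithm may stop at a delocalized stationary point even in phase (a).

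---

# Supplementary Material

## A Proof of Theorem 2

### A.1 Preliminaries

Put $u^*=\xi/\sqrt n$, $v^*=\alpha/\sqrt p$ and $\mathrm{ov}(u,v)=\langle u,u^*\rangle\langle v,v^*\rangle$. Given the types, $\xi$ and $\alpha$, the entries of $S$ are independent. W.h.p. $\|M^*\|_{\max}\le\mathsf Ln^{-1/2}$, and Taylor expansion gives the conditional moments
$$\mathbb ES_{ij}=\lambda u_i^*v_j^*+O(\mathsf Ln^{-3/2}),\qquad n\operatorname{Var}S_{ij}=1+O(\mathsf Ln^{-1/2}).\tag{A.1}$$

We use the following consequence of Bandeira and van Handel (2016), obtained after truncation at $\log^2n$.

**(N)** Fix $\delta>0$. An $n\times p$ matrix with $p=O(n)$ and independent, centered, uniformly sub-exponential entries of variance at most $\delta^2$ has spectral norm at most $C\delta\sqrt n$ w.h.p.

In particular, w.h.p. $\|S\|_2\le C$ and $\|\Omega-\pi\mathbf 1\mathbf 1^T\|_2\le C\sqrt n$.

Write a feasible matrix as $m_{ij}=s\sqrt n\,u_iv_j/\sigma_j$, with $s\ge0$ and unit vectors $u,v$. Then
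$$\frac{L(M)}n=s\,u^TSv-\frac{s^2}2Q,\qquad Q=\sum_{i,j}\frac{\omega_{ij}}\pi u_i^2v_j^2\,\psi_j(m_{ij}).\tag{A.2}$$
Let $u',v'$ be the restrictions of $u,v$ to any sets of indices. The bound on $\Omega$ gives
$$\Big|\sum_{i,j}\Big(\frac{\omega_{ij}}\pi-1\Big)u_i'^2v_j'^2\Big|\le C\sqrt n\,\|u'\|_\infty\|v'\|_\infty .$$

Feasibility implies $s\sqrt n\|u\|_\infty\|v\|_\infty\le C$. Hence $Q\ge\psi_{\min}(1-C/s)$, and $L(M)\ge0$ forces $s\le C$. For such $s$, we have $\psi_j(m_{ij})=1+O(\sqrt n|u_iv_j|)$. The part of $Q$ over a rectangle of indices is therefore
$$\|u'\|^2\|v'\|^2+O\big(\sqrt n\,\|u'\|_\infty\|v'\|_\infty\big).\tag{A.3}$$

### A.2 Comparison with Gaussian noise

Let $G$ be an $n\times p$ matrix of independent $N(0,1/n)$ entries. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be standard normal vectors. All are independent of each other and of the data.

**Lemma 1.** *For every $\delta>0$ there is $\epsilon(\delta)>0$ with the following property. Fix $k$. For each set $J$ of at most $k$ columns, or at most $k$ rows, let $\mathcal T_J$ be a nonempty set of unit pairs $(u,v)$ that vanish on $J$ and satisfy $\|u\|_\infty,\|v\|_\infty\le\epsilon(\delta)$. Let $c_J$ be a bounded function on $\mathcal T_J$. Both may depend on the types, $\xi$, $\alpha$ and the data in $J$. Then w.h.p., for all $J$,*
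$$\Big|\sup_{\mathcal T_J}\{u^TSv+c_J\}-\mathbb E_G\sup_{\mathcal T_J}\{u^TGv+\lambda\,\mathrm{ov}+c_J\}\Big|\le\delta .$$
*Moreover,*
$$\mathbb E_G\sup_{\mathcal T_J}\{u^TGv+\lambda\,\mathrm{ov}+c_J\}\le\mathbb E_{g,h}\sup_{\mathcal T_J}\Big\{\frac{g^Tu+h^Tv}{\sqrt n}+\lambda\,\mathrm{ov}+c_J\Big\}.$$

*Proof.* For unit vectors, $\|uv^T-u'v'^T\|_F^2\le\|u-u'\|^2+\|v-v'\|^2$. The second claim is therefore the Sudakov–Fernique inequality for processes with equal means (Chatterjee, 2005).

It suffices to prove the first claim with error $C\delta$. Truncate the entries of $\sqrt nS$ at a large constant and standardize them. This gives a matrix $W$ with independent entries of mean zero and variance one, bounded by a constant $R_\delta$. By (N) and (A.1), w.h.p.
$$\|S-\lambda u^*v^{*T}-W/\sqrt n\|_2\le\delta .$$

Condition on the data in $J$. The supremum formed with $W$ is a convex $n^{-1/2}$-Lipschitz function of the remaining entries. By Talagrand's inequality, it is within $\delta$ of its mean except with probability $Ce^{-cn}$. This permits a union bound over $J$. It remains to compare the means for $W$ and $\sqrt nG$.

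Partition $\mathcal T_J$ into at most $e^{H_\delta n}$ cells of diameter $\delta$. Keep one point per cell at which $c_J$ is within $\delta$ of its supremum on that cell. This changes both means by at most $C\delta$.

Let $u^\sharp,v^\sharp$ retain the coordinates exceeding $K/\sqrt n$ in absolute value. Each has at most $n/K^2$ nonzero coordinates. By a net and a union bound, the largest norm of a submatrix of that size has mean at most $CR_\delta\sqrt{n\log K}/K$, for both $W$ and $\sqrt nG$. Choose $K$ so that this is at most $\delta\sqrt n$. We may then replace $\sqrt n\,uv^T$ by
$$P=\sqrt n\,(uv^T-u^\sharp v^{\sharp T}),\qquad \|P\|_{\max}\le K\epsilon,\qquad\|P\|_F^2\le n .$$

With $\beta=H_\delta/\delta$, define
$$F(W)=\beta^{-1}\log\sum_{(u,v)}\exp\big[\beta\{\langle W,P\rangle+n(\lambda\,\mathrm{ov}+c_J)\}\big].$$
It is within $\delta n$ of the corresponding maximum. Let $\langle\cdot\rangle_W$ denote the average with weights proportional to the summands. Then $|\partial_{ij}^3F|\le8\beta^2\langle|P_{ij}|^3\rangle_W$. Changing one entry by at most $2R_\delta$ changes each weight by a factor of at most $e^{4\beta R_\delta K\epsilon}$, which is at most $2$ for small $\epsilon$.

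Differentiate $\mathbb EF$ along $W_x=\sqrt xW+\sqrt{(1-x)n}\,G$, for $0\le x\le1$. For the Gaussian part, integrate by parts. For the other part, use
$$|\mathbb E\{W_{ij}\varphi(W_{ij})\}-\mathbb E\varphi'(W_{ij})|\le2R_\delta\sup_{|y|\le R_\delta}|\varphi''(y)| .$$
The second derivatives of $F$ cancel. What remains is at most
$$CR_\delta\beta^2\sum_{i,j}\mathbb E\langle|P_{ij}|^3\rangle_{W_x}\le CR_\delta\beta^2K\epsilon n\le\delta n$$
for small $\epsilon$. ∎

### A.3 Upper bound

**Lemma 2.** *Fix $\vartheta\in\mathbb R$ and evaluate $B$ at $\lambda+\vartheta$. Consider feasible points with $s$ in a fixed interval $[c,C]$, and put $V=L(M)/n+\vartheta s\,\mathrm{ov}(u,v)$.*

*(a) For each $\epsilon_0>0$ there is $\rho_0<1$ such that, uniformly over points with $\|v\|_\infty>\epsilon_0$,*
$$V\le\sup_{\rho\le\rho_0}\{\Gamma_c(\rho)+\tfrac12B(\rho,1)^2\}+o_p(1).$$
*The same holds over points with $\|u\|_\infty>\epsilon_0$, with $\gamma\Gamma_r(\rho)+\frac12B(1,\rho)^2$ in the braces.*

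*(b) For each $\delta>0$ there are $K$ and $\epsilon_0$ such that w.h.p. all points with $\|u\|_\infty,\|v\|_\infty\le\epsilon_0$ satisfy $Q\ge\mu+\mu'-\mu\mu'-\delta$ and*
$$V\le sB(\sqrt\mu,\sqrt{\mu'})-\tfrac12s^2(\mu+\mu'-\mu\mu')+\delta .\tag{A.4}$$
*Here $\mu$ and $\mu'$ are the sums of $u_i^2$ and $v_j^2$ over coordinates of absolute value at most $K/\sqrt n$. Without $\delta$, the right side of (A.4) is at most $B_*^2/2$, with equality only if $\mu=\mu'=1$ and $s=B_*$.*

*Proof.* (a) Since $\|v\|_\infty>\epsilon_0$, feasibility shows that $x=\sqrt n\,u$ satisfies $\|x\|_\infty\le K:=C/\epsilon_0$. Fix $\delta$, and then take $\epsilon_1$ small. The set $J=\{j:|v_j|>\epsilon_1\}$ has at most $\epsilon_1^{-2}$ elements.

For $j\in J$, put $a_j=sv_j/\sigma_j$. Let $f_i$ be the function $f$ formed from these weights and the data of row $i$ in $J$. Write $sv_{J^c}=s'v'$ with $\|v'\|=1$. By (A.3) and $\|v^*\|_\infty\to0$,
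$$V\le\frac1n\sum_if_i(x_i)+s'\{u^TSv'+\vartheta\,\mathrm{ov}(u,v')\}-\frac{s'^2}2+CK\epsilon_1+o_p(1).$$

If $s'\le\delta$, replace $s'$ by zero at a cost of $C\delta$. Otherwise $\|v'\|_\infty\le C\epsilon_1/\delta\le\epsilon(\delta)$. Round $s'$ to a grid of mesh $\delta$ and apply Lemma 1, including the supremum over the weights in $c_J$. In both cases, up to $C\delta$, $V$ is bounded by the maximum over $J$ and $s'$ of
$$\mathbb E_{g,h}\sup_{x,a,v'}\Big[\frac1n\sum_if_i(x_i)+s'\Big\{\frac{g^Tu+h^Tv'}{\sqrt n}+(\lambda+\vartheta)\,\mathrm{ov}(u,v')\Big\}-\frac{s'^2}2\Big].\tag{A.5}$$

Consider the empirical law, over rows, of $\xi_i$ and the data in $J$. By Hoeffding's inequality and a union bound, it approaches the law of a standard normal and independent null observations, uniformly in $J$. Its second moments are bounded because $\|S\|_2\le C$. The vector $g$ is independent of the maximizing $J$, so adjoining it adds an independent standard normal coordinate.

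Take near-maximizers in (A.5). Pass to a subsequence along which the types in $J$ are constant, the weights converge, and the joint empirical law including $x_i$ converges. The limit is a design and a variable $X$ with $\mathbb EX^2=1$, $|X|\le K$ and $|a_jX|\le D$.

Let $\rho^2=\{\mathbb E(Xg)\}^2+\{\mathbb E(X\xi)\}^2$. Some unit combination $\tilde g$ of $g$ and $\xi$ satisfies $\mathbb E(X\tilde g)=\rho$. It is standard normal and independent of the observations, so $\mathbb Ef(X)\le\Gamma_c(\rho)$. Also
$$2-2\rho=\mathbb E(X-\tilde g)^2\ge\mathbb E(|\tilde g|-K)_+^2 ,$$
which gives $\rho\le\rho_0(K)<1$.

The vectors $h/\sqrt p$ and $v^*$ are asymptotically orthonormal, so the braces in (A.5) are at most $B(\rho,1)$ in the limit. The suprema are uniformly integrable in $(g,h)$. Maximizing over $s'$ and letting $\delta\to0$ proves the claim. For $\|u\|_\infty>\epsilon_0$, exchange rows and columns, use $x=\sqrt p\,v$, and include $t_j$ in the empirical law.

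(b) Keep in $Q$ only the cells for which $|u_i|$ or $|v_j|$ is at most $K/\sqrt n$. By (A.3),
$$Q\ge\mu+\mu'-\mu\mu'-CK\epsilon_0 .$$
For large $K$, each of $g/\sqrt n$, $h/\sqrt p$, $u^*$ and $v^*$ has norm at most $\delta$ on every set of at most $n/K^2$ coordinates, w.h.p. Therefore
$$\frac{g^Tu+h^Tv}{\sqrt n}+(\lambda+\vartheta)\,\mathrm{ov}(u,v)\le B(\sqrt\mu,\sqrt{\mu'})+C\delta .$$
Apply Lemma 1 with $J=\emptyset$ and $c_J=\vartheta\,\mathrm{ov}-B(\sqrt\mu,\sqrt{\mu'})$. Taking $\epsilon_0$ small and rescaling $\delta$ proves (A.4).

Finally, let $\bar\mu=\max(\mu,\mu')$. Then $B(\sqrt\mu,\sqrt{\mu'})\le\sqrt{\bar\mu}B_*$, strictly if $\mu\ne\mu'$. Also $\mu+\mu'-\mu\mu'\ge\bar\mu$, strictly if $\mu=\mu'\in(0,1)$. The last assertion follows. ∎

### A.4 Lower bound

We treat the column term in (2). The row term follows by transposition, with the type included in the side information and the bound $K$ below depending on it.

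Fix a design and $K<\infty$ with $K\max_j|a_j|\le D$. Let $g,\xi$ be standard normal scalars, independent of each other and of the null observations. Let $\zeta$ collect $\xi$, the observations and any auxiliary randomness independent of $g$. For $|X|\le K$, write $q=\mathbb EX^2$, $e_1=\mathbb E(Xg)$ and $e_2=\mathbb E(X\xi)$. When $q>0$ and $e_1\ge0$, define
$$\mathcal F(X)=\mathbb Ef(X)+\Psi(q,e_1,e_2),\qquad \Psi=\frac{\big(e_1+\sqrt{\gamma q+\lambda^2e_2^2}\big)^2}{2q}.$$
Call $X$ *stable* if $X=\phi(g,\zeta)$, where $\phi$ is uniformly Lipschitz in $g$, $\sup|\phi|<K$, and $\mathbb E(\partial_g\phi)^2<q$.

**Lemma 3.** *If $X$ is stable, then $L(\hat M)/n\ge\mathcal F(X)-o_p(1)$.*

*Proof.* Choose a set $J$ of columns with the types of the design, without looking at the data. Let $\zeta_i$ be the corresponding side information of row $i$. Its law converges in total variation to that of $\zeta$. Delete the columns in $J$ from $G$.

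Put $\bar\phi=\phi/\sqrt q$, and let $(d_1,d_2)$ be the unit vector proportional to $(\sqrt{\gamma q},\lambda e_2)$. Start from an independent standard normal $x^0$ and $y^{-1}=0$, and iterate
$$h^l=G^Tx^l-\gamma^{-1/2}\,\mathbb E(\partial_g\bar\phi)\,y^{l-1},\qquad y^l=d_1h^l+d_2\alpha,$$
$$g^l=\gamma^{-1/2}(Gy^l-\gamma d_1x^l),\qquad x_i^{l+1}=\bar\phi(g_i^l,\zeta_i).$$

We apply the state evolution theorem for uniformly Lipschitz message passing (Berthier et al., 2020, Theorem 1). For any fixed number of steps, it says that empirical averages of pseudo-Lipschitz functions of the iterates converge in probability to Gaussian expectations. In the limit, $(g^l)$ and $(h^l)$ are centered Gaussian sequences independent of the side information, with
$$\mathbb E(h^lh^{l'})=\mathbb E(x^lx^{l'}),\qquad \mathbb E(g^lg^{l'})=\mathbb E(y^ly^{l'}).$$

All these variables have second moment one. Let $c_l=\mathbb E(x^{l+1}x^l)$. The correlation of $g^l$ and $g^{l-1}$ is $d_1^2c_{l-1}+d_2^2\ge c_{l-1}$. Expand $\bar\phi$ in Hermite polynomials and use $1-c^j\le j(1-c)$. This gives
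$$1-c_l\le\mathbb E(\partial_g\bar\phi)^2\,(1-c_{l-1}),$$
so stability implies $c_l\to1$.

Let $u,v$ be the normalized versions of $x^{l+1},y^l$. Since $Gy^l=\sqrt\gamma g^l+\gamma d_1x^l$,
$$u^TGv+\lambda\,\mathrm{ov}(u,v)\to\frac{e_1}{\sqrt q}+\sqrt\gamma d_1c_l+\frac{\lambda d_2e_2}{\sqrt q}.$$
As $l\to\infty$, this tends to $s':=\sqrt{2\Psi}$. Furthermore, $n^{-1}\sum_if_i(\sqrt{qn}\,u_i)\to\mathbb Ef(X)$, and w.h.p. $\sqrt{qn}\|u\|_\infty\le K$. Convergence of the empirical law of $y^l$ and of its second moment gives $\|v\|_\infty\to0$.

Apply the first claim of Lemma 1 to the pairs with $\sqrt{qn}\|u\|_\infty\le K$ and $\|v\|_\infty\le\epsilon$, using $c_J=(s'n)^{-1}\sum_if_i(\sqrt{qn}\,u_i)$. For any $\delta>0$ and small $\epsilon$, there is w.h.p. such a pair with
$$\frac1n\sum_if_i(\sqrt{qn}\,u_i)+s'u^TSv-\frac{s'^2}2\ge\mathcal F(X)-\delta .$$
Set $m_{ij}=a_j\sqrt{qn}\,u_i$ for $j\in J$, and $m_{ij}=s'\sqrt n\,u_iv_j/\sigma_j$ otherwise. This rank-one matrix is feasible for small $\epsilon$. By (A.3), $L(M)/n$ equals the left side up to $O(\epsilon)$. ∎

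**Lemma 4.** *The supremum of $\mathcal F$ over designs, bounds $K$ and stable variables is at least $\sup_\rho\{\Gamma_c(\rho)+B(\rho,1)^2/2\}$.*

*Proof.* First take the empty design, and let $x$ attain the maximum defining $B_*$. Clip $x_1g+x_2\xi$ at a high level and add an independent sign of small magnitude. The result is stable when the level is high enough. Its value approaches $B_*^2/2$.

Now fix a nonzero design and put $K=D/\max_j|a_j|$. Take any $X$ admissible in (1). Realize the normal variable in (1) as a unit combination of $g$ and $\xi$, with the orthogonal combination independent of everything else. The best combination gives $\mathcal F(X)\ge\mathbb Ef(X)+B(\rho,1)^2/2$. It therefore suffices to approach $\sup\mathcal F$ by stable variables when this supremum exceeds $B_*^2/2$.

The possible joint laws of $X$, $g$, $\xi$ and the observations form a weakly compact set. Along a maximizing sequence, $q$ stays away from zero, because $\Psi\le B_*^2/2$ and $|\mathbb Ef(X)|\le C\sqrt q$. Hence a maximizer $X$ exists. We claim that it can be written as $\phi(g,\zeta)$ with
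$$\mathbb E(\partial_g\phi)^2\le q .\tag{A.6}$$

If $e_1=0$, resample $X$ from its conditional law given $\xi$ and the observations. This preserves $\mathcal F$ and gives $\partial_g\phi=0$.

Suppose that $e_1>0$. Write $\Psi_q,\Psi_1,\Psi_2$ for the partial derivatives of $\Psi$, and put $\beta=-2\Psi_q$. The function $\Psi$ is invariant under rescaling of $X$, so
$$\beta q=e_1\Psi_1+e_2\Psi_2\ge e_1\Psi_1>0 .$$
Replace $X$ by any other variable in $[-K,K]$ with a small independent probability, and differentiate in that probability. It follows that $X$ almost surely maximizes
$$f(x)+(\Psi_1g+\Psi_2\xi)x-\tfrac12\beta x^2\qquad\text{over }|x|\le K .$$

Because $f$ is concave, the maximizer is a function $\phi(g,\zeta)$ with
$$0\le\partial_g\phi\le\Psi_1/\beta\le q/e_1 .$$
Gaussian integration by parts gives $\mathbb E\,\partial_g\phi=e_1$. These two facts prove (A.6).

With an independent sign $\chi$, the variable $(1-2\epsilon)(X+\epsilon K\chi)$ is then stable. Its value tends to $\mathcal F(X)$ as $\epsilon\to0$. ∎

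### A.5 Completion of the proof

Lemmas 3 and 4 give $L(\hat M)/n\ge\Phi(\lambda)-o_p(1)$. Since $L(M)/n\le s\|S\|_2$, the maximizer has $s\in[c,C]$ w.h.p. Note that $\widehat{\mathrm{ov}}=s\,\mathrm{ov}(u,v)$. Lemma 2 gives, for each fixed $\vartheta$,
$$L(\hat M)/n+\vartheta\,\widehat{\mathrm{ov}}\le\Phi(\lambda+\vartheta)+o_p(1).$$
Taking $\vartheta=0$ proves the first assertion. Taking small positive and negative $\vartheta$ proves the second. ∎

## B Proof of Theorem 3

### B.1 The localized phase

If $\mathcal I>1$, then $\Phi>B_*^2/2$. By Theorem 2 and Lemma 2(b), there is $\epsilon_0>0$ such that w.h.p. the maximizer has $\|u\|_\infty>\epsilon_0$ or $\|v\|_\infty>\epsilon_0$. Since $s\ge c$, the corresponding row or column of $\hat M$ has mean square bounded away from zero. As $\|M^*\|_{\max}\to0$, part (a) follows.

### B.2 Estimates at the spectral edge

Put $s_\star=\|S\|_2$, which lies in $[c,C]$ w.h.p. For $z>s_\star$, define
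$$H=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad \mathcal R(z)=(z-H)^{-1}.$$

**Lemma 5.** *The following hold w.h.p.*

*(a) There is a power $\mathsf L_2$ of $\log n$ such that, for every unit pair $w=(u,v)$, the set $I=\{i:w_i^2>\mathsf L_2/n\}$ satisfies*
$$\|w_I\|^2\le C(s_\star-u^TSv).$$

*(b) At $z=s_\star+n^{-1/2}$, we have $0<\mathcal R_{ii}\le C$ and $|\mathcal R_{ii'}|\le\mathsf Ln^{-5/16}$ for all $i\ne i'$.*

*Proof.* We may condition on $\max|Z_{ij}|\le\log^2n$, which preserves independence and (A.1). Write $z=s_\star+\zeta$ with $1/n\le\zeta\le1$. Let $nm_1$ and $nm_2$ be the traces of $\mathcal R$ over the row indices and the column indices. Let $E$ be diagonal, with entries $z-m_2$ on row indices and $z-m_1$ on column indices.

We first show that, for all such $z$ and all index sets $I$ of any size $k$,
$$\|(\mathcal R_{II})^{-1}-E_{II}\|_2\le\varepsilon_k:=\mathsf L_0\Big(\frac{\sqrt k\,\|\mathcal R\|_F}n+\frac k{n\zeta}\Big),\tag{B.1}$$
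where $\mathsf L_0$ is a fixed power of $\log n$.

Let $\mathcal R^{(I)}$ be the resolvent of the minor obtained by deleting $I$. Schur's formula reads
$$(\mathcal R_{II})^{-1}=z-H_{II}-H_{II^c}\mathcal R^{(I)}H_{I^cI}.$$
For a fixed unit $e\in\mathbb R^I$, the vector $H_{I^cI}e$ has independent coordinates and is independent of the minor. Its centered coordinates have sub-Gaussian norm at most $\mathsf L/\sqrt n$. Its mean has norm at most $\mathsf L\sqrt{k/n}$.

Apply the Hanson–Wright inequality to the centered quadratic form and Hoeffding's inequality to the cross term. Except with probability $n^{-Ck}$, the quadratic form differs from the variance-weighted trace of $\mathcal R^{(I)}$ by at most
$$\mathsf L\big(\sqrt k\,\|\mathcal R^{(I)}\|_F+k\|\mathcal R^{(I)}\|_2\big)/n .$$
The variance error in (A.1) is absorbed by the first term. Take a union bound over $I$, over a $1/4$-net of vectors $e$, and over a polynomially fine grid of values $z$ above the spectrum of the minor. The same net argument gives $\|H_{II}\|_2\le\mathsf L\sqrt{k/n}$, which is absorbed because $\|\mathcal R\|_F\ge c\sqrt n$.

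After padding by zeros, $0\preceq\mathcal R-\mathcal R^{(I)}\preceq\mathcal R$, and this difference has rank $k$. The partial traces thus differ by at most $k/\zeta$, and $\|\mathcal R^{(I)}\|_F\le\|\mathcal R\|_F$. This proves (B.1).

Now suppose that $\zeta\ge k\mathsf L_1/n$, where $\mathsf L_1=\mathsf L_0^2\log n$. Since $\|\mathcal R\|_F^2\le n(m_1+m_2)/\zeta$,
$$\varepsilon_k=o(1)\big(1+\sqrt{m_1+m_2}\big).$$
Positivity of $\mathcal R_{ii}$ in (B.1) gives $m_1,m_2\le z+\varepsilon_1$. Hence $m_1,m_2\le C$ and $\varepsilon_k=o(1)$. Some row index and some column index then have $\mathcal R_{ii}\le C$, so (B.1) gives $E\succeq c$. We conclude that $\|\mathcal R_{II}\|_2\le C$.

Taking $\zeta=k\mathsf L_1/n$, we obtain
$$\|w_I\|^2\le\|\mathcal R_{II}\|_2\,w^T(z-H)w\le C\big(s_\star-u^TSv+k\mathsf L_1/n\big).$$
This also holds trivially if $k\mathsf L_1>n$. For the set $I$ in (a), we have $k\le n\|w_I\|^2/\mathsf L_2$. Choosing $\mathsf L_2=\mathsf L_1\log n$ proves (a).

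For (b), consider $\zeta\in[\frac12n^{-1/2},n^{-1/2}]$, where $\varepsilon_1\le\mathsf Ln^{-1/4}$. Averaging (B.1) over single indices gives
$$m_1(z-m_2)=1+O(\mathsf Ln^{-1/4}),\qquad m_2(z-m_1)=p/n+O(\mathsf Ln^{-1/4}).$$
Subtracting yields $m_1-m_2=(1-p/n)/z+O(\mathsf Ln^{-1/4})$, and therefore
$$m_1^2-\Big(s_\star+\frac{1-p/n}{s_\star}\Big)m_1+1=O(\mathsf Ln^{-1/4}).$$

A monic quadratic is at most $\varepsilon$ in absolute value on a set of length $O(\sqrt\varepsilon)$. By continuity, $m_1$ and $m_2$ vary by at most $\mathsf Ln^{-1/8}$ over our interval. The function $\|\mathcal R(z)\|_F^2=-n(m_1+m_2)'(z)$ is decreasing, so it is at most $\mathsf Ln^{11/8}$ at the right endpoint. There $\varepsilon_2\le\mathsf Ln^{-5/16}$, and inverting (B.1) for pairs proves (b). ∎

### B.3 The delocalized phase

Assume that $\mathcal I<1$. By (D.1), both profiles vanish at $\rho=1$, so $\Phi=B_*^2/2$. Let $(s,u,v)$ represent $\hat M$, and put $w=(u,v)$.

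**Step 1: coarse delocalization.** For every $\rho_0<1$, the bounds in Lemma 2(a) are strictly below $B_*^2/2$. Thus $\|w\|_\infty=o_p(1)$. By Lemma 2(b), for every $\delta>0$ there is $K$ such that $\mu,\mu'\ge1-\delta$ w.h.p. Since
$$\sum_jv_j^2\min(1,\sqrt n|u_iv_j|)\le K\|u\|_\infty+1-\mu',$$
we obtain
$$\max_i\sum_jv_j^2\min(1,\sqrt n|u_iv_j|)=o_p(1).\tag{B.2}$$
Lemma 2(b) also gives $s\to B_*$ and $Q\ge1-o_p(1)$. By (A.2), $u^TSv\ge B_*-o_p(1)$.

We next show that
$$\max_i\Big|\sum_j(\omega_{ij}/\pi-1)v_j^2\Big|=o_p(1).\tag{B.3}$$
Apply Lemma 1 with $J$ equal to row $i$, to the pairs for which this sum exceeds $\delta'$ in absolute value. Let $\rho'$ be the norm of the projection of $v$ on the span of $h$ and $\alpha$. By the law of large numbers, the sum is $o_p(1)$ for unit vectors in that span, with the terms involving only $\alpha$ controlled uniformly in $i$ by Hoeffding's inequality. For general $v$, it is therefore at most $C\sqrt{1-\rho'^2}+o_p(1)$ in absolute value.

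The pairs under consideration thus have $\rho'\le1-c(\delta')$. By Lemma 1, they satisfy $u^TSv\le B_*-c'(\delta')$ w.h.p., for all $i$. Setting $u_i=0$ in the maximizer and renormalizing changes $u^TSv$ by only $o_p(1)$. This proves (B.3). The column versions of (B.2) and (B.3) follow in the same way.

**Step 2: comparison with PCA.** Let $\eta=s_\star-u^TSv$, and take $I$ from Lemma 5(a). Step 1 gives $\|w_I\|=o_p(1)$.

Split $Q-1$ according to the indices. By (A.3), cells with neither index in $I$ contribute at most $\mathsf Ln^{-1/2}$. By (B.2) and (B.3), the rows and columns in $I$ contribute $o_p(1)\|w_I\|^2$. Their intersection, which has been counted twice, contributes $O(\|w_I\|^4)$. Lemma 5(a) therefore gives
$$|Q-1|\le o_p(1)\eta+\mathsf Ln^{-1/2}.\tag{B.4}$$

For the top singular pair, Lemma 5(a) makes the set $I$ empty. This pair with amplitude $s_\star$ is feasible, and by (A.3) its value of $L/n$ is at least $s_\star^2/2-\mathsf Ln^{-1/2}$. On the other hand,
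$$\frac{L(\hat M)}n=\frac{s_\star^2}2-\frac{(s-s_\star)^2}2-s\eta-\frac{s^2}2(Q-1).$$
Together with (B.4), this proves the likelihood bound in part (b), and
$$\eta+(s-s_\star)^2\le\mathsf Ln^{-1/2}.$$
Lemma 5(a) then gives
$$\|w\|_\infty\le\mathsf Ln^{-1/4},\qquad\|w\|_4^2+\|w\|_3^3\le\mathsf Ln^{-1/2}.\tag{B.5}$$

If $\pi=1$ and $b_t'''(0)=0$, then $\psi_t(m)=1+O(m^2)$. Cells with neither index in $I$ now contribute at most $\mathsf L/n$. The same argument gives $\eta\le\mathsf L/n$ and $\|w\|_\infty^2\le\mathsf L/n$, which proves the improved bounds.

**Step 3: the score equations.** With $s$ and $v$ fixed, each $u_i$ maximizes the likelihood over a symmetric interval. By (B.5), its half-length is at least $c/(\sqrt n\|v\|_\infty)\ge n^{-1/4}/\mathsf L$. The same holds for each $v_j$. The first-order conditions take the form
$$(Hw)_i=(s+\delta_i+\nu_i)w_i .\tag{B.6}$$
Here $\nu_i\ge0$, and $\nu_i=0$ unless $|w_i|\ge n^{-1/4}/\mathsf L$. For a row index,
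$$\delta_i=s\Big\{\sum_j\frac{\omega_{ij}}\pi v_j^2\,\frac{\Lambda_j'(\hat m_{ij})}{b_j''(0)\hat m_{ij}}-1\Big\},$$
with the ratio equal to one at zero. Column indices are analogous.

The ratio is $1+O(|\hat m_{ij}|)$. Thus (B.2) and (B.3) give $\|\delta\|_\infty=o_p(1)$. The spectral bound on $\Omega$ and (B.5) give
$$\|\delta\|\le C\sqrt n\,(\|w\|_4^2+\|w\|_3^3)\le\mathsf L .$$

Next, $\|(s_\star-H)w\|^2\le4s_\star\eta$. By (B.6), $\|\nu\circ w\|\le\mathsf Ln^{-1/4}$. The lower bound on $|w_i|$ where $\nu_i\neq0$ then gives $\|\nu\|\le\mathsf L$. Multiplying (B.6) by $w_i$ and summing yields
$$|s-s_\star|\le\eta+\|\delta+\nu\|\,\|w\|_4^2\le\mathsf Ln^{-1/2}.$$

Set $z=s_\star+n^{-1/2}$ and $d_i=z-s-\delta_i-\nu_i$. Then $\|d\|\le\mathsf L$, $\max_id_i\le o_p(1)$, and $w=\mathcal R(z)(d\circ w)$. By Lemma 5(b),
$$\tfrac12|w_i|\le(1-\mathcal R_{ii}d_i)|w_i|=\Big|\sum_{i'\ne i}\mathcal R_{ii'}d_{i'}w_{i'}\Big|\le\mathsf Ln^{-5/16}\|d\|\|w\| .$$
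Consequently $\|\hat M\|_{\max}\le C\sqrt n\|w\|_\infty^2\le\mathsf Ln^{-1/8}$. Since $\|M^*\|_{\max}\le\mathsf Ln^{-1/2}$, the proof is complete. ∎

## C Proof of Theorem 4

### C.1 The Bartlett correction

**Lemma 6.** *Take $k$ independent observations of one type with natural parameter $m$, each observed with probability $\pi$. Maximize their log-likelihood ratio over common shifts in $[-d,d]$, where $d>0$ is fixed. Uniformly over bounded $m$, the expected maximum is*
$$\frac12+\frac{5\kappa_3^2-3\kappa_4}{24\pi k}+O(k^{-3/2}),$$
*where $\kappa_3,\kappa_4$ are the standardized cumulants at $m$. The coefficient is positive for the binomial and Poisson models.*

*Proof.* This expansion is classical. Condition on the number $k'$ of observed entries, and let $\bar z$ be the mean of their standardized values. The events $k'<\pi k/2$ and $|\bar z|>c$ make exponentially small contributions. Outside them, the constraint is inactive. The maximum is then $k'$ times the Legendre transform of the standardized cumulant function, namely
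$$k'\Big\{\frac{\bar z^2}2-\frac{\kappa_3\bar z^3}6+\frac{(3\kappa_3^2-\kappa_4)\bar z^4}{24}+O(|\bar z|^5)\Big\}.$$
Use
$$\mathbb E\bar z^2=\frac1{k'},\quad \mathbb E\bar z^3=\frac{\kappa_3}{k'^2},\quad \mathbb E\bar z^4=\frac3{k'^2}+O(k'^{-3}),\quad \mathbb E|\bar z|^5=O(k'^{-5/2}),$$
and average over $k'$. Finally, $\kappa_4=\kappa_3^2-2/N$ for the binomial model, and $\kappa_4=\kappa_3^2>0$ for the Poisson model. ∎

### C.2 A localized fit gains more than $nR/2$

Fix a small $c_1>0$. Append to $A^*$ a further $R-1-r$ columns with entries $\pm c_1$, so that the resulting matrix $\tilde A$ satisfies $\tilde A^T\tilde A/p\succeq cI$. Random signs show that this is possible for large $p$.

By Lemma 6, there are $k$ and $\eta_0>0$ such that, with $d=c_1^2$, the expected maximum is at least $1/2+4\eta_0$ for every non-normal type and every $|m|\le D$. By the pigeonhole principle, some $k$ columns $J$ of one non-normal type have true loadings within $o(1)$ of each other. Use the loading matrix $(\tilde A,c_1\mathbf 1_J)$.

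Let $\tilde\theta_i$ be the true score padded by zeros to length $R-1$. Give row $i$ the score $(\tilde\theta_i+e_i,x_i)$, chosen as follows.

- The vector $e_i$ maximizes the likelihood outside $J$ subject to $\|e_i\|\le K/\sqrt p$.
- The scalar $x_i$ maximizes the likelihood on $J$, at $e_i=0$, subject to $|x_i|\le c_1$.

For small $c_1$, this matrix is feasible when $p$ is large.

Outside $J$, the information matrix divided by $p$ has eigenvalues bounded away from zero and infinity. A quadratic expansion and the central limit theorem show that, for large fixed $K$, the expected gain is eventually at least $(R-1)/2-\eta_0$, uniformly in $i$. On $J$, the expected gain is at least $1/2+4\eta_0-o(1)$, since the effect of $e_i$ there vanishes. The row gains are independent with bounded variances. Hence w.h.p.
$$L(\hat M)-L(M^*)\ge n(R/2+2\eta_0).\tag{C.1}$$

### C.3 Entrywise accurate fits gain less

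Put $W_{ij}=b_j''(m^*_{ij})$ and $z_{ij}=\{Y_{ij}-b_j'(m^*_{ij})\}/\sqrt{W_{ij}}$. Consider a feasible $M$ with $L(M)\ge L(M^*)$, such that $\Delta=M-M^*$ satisfies $\|\Delta\|_{\max}\le\epsilon_0\le1$.

Both $\Delta$ and $\Delta\circ\Delta$ have bounded rank. By (N), both $\sum\omega_{ij}\sqrt{W_{ij}}z_{ij}\Delta_{ij}$ and $\sum(\omega_{ij}-\pi)\Delta_{ij}^2$ are at most $C\sqrt n\|\Delta\|_F$ in absolute value. Since $b_t''\ge c$ on $[-D,D]$, it follows that $\|\Delta\|_F\le C\sqrt n$.

Fix $\delta>0$. Truncate $z_{ij}$ at a large constant and standardize it, obtaining bounded variables $\bar z_{ij}$. Taylor expansion and (N) give
$$L(M)-L(M^*)\le q(\Delta)+C(\epsilon_0+\delta)n,$$
where
$$q(\Delta)=\sum_{i,j}\omega_{ij}\Big\{\sqrt{W_{ij}}\,\bar z_{ij}\Delta_{ij}-\tfrac12W_{ij}\Delta_{ij}^2\Big\}.$$

Let $U\in\mathbb R^{n\times r}$ be a fixed orthonormal matrix whose span contains the columns of $M^*$. Let $V\in\mathbb R^{p\times R}$ be orthonormal with span containing the rows of $M$. Since $\Delta(I-VV^T)=-M^*(I-VV^T)$, we can write
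$$\Delta=XV^T+UN^T,\qquad\|X\|_F,\|N\|_F\le C\sqrt n .$$
Round $(V,N/\sqrt n)$ to a Frobenius $\delta$-net of size $(C/\delta)^{p(R+r)}$. By (N), this changes $q$ by at most $C\delta n$.

Fix a net point and condition on $\Omega$. Let $E_i=\operatorname{diag}(\omega_{ij}\sqrt{W_{ij}})_j$, and let $P_i$ be the projection on the range of $E_iV$. Put $c_i=(I-P_i)E_iNU_i$, where $U_i$ is row $i$ of $U$ written as a column. Maximizing row by row gives
$$\sup_Xq=\sum_i\Big\{\tfrac12\|P_i\bar z_i\|^2+\bar z_i^Tc_i-\tfrac12\|c_i\|^2\Big\}.$$

The mean is at most $nR/2$, and $\sum_i\|c_i\|^2\le Cn$. By the Hanson–Wright and Hoeffding inequalities, an excess of $\delta n$ has probability at most $Ce^{-c(\delta)n}$. If $n\ge K_0p$ with $K_0$ large, this permits a union bound over the net.

Choose $\delta$ and $\epsilon_0$ small. Then w.h.p. every $M$ under consideration satisfies
$$L(M)-L(M^*)\le n(R/2+\eta_0).$$
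By (C.1), none of them is a maximizer. ∎

## D Proof of Corollaries

We first prove that
$$\Gamma_c(\rho),\ \Gamma_r(\rho)\le\frac{1-\rho^2}{2\psi_{\min}}.\tag{D.1}$$
Condition on the types and missingness indicators in a design. Let $N=\sum_j\omega_ja_j^2b_j''(0)$, with the weights rescaled in the row case. Write the conditional second moment of $X$ as $q$, and the conditional mean of $Xg$ as $\varrho\sqrt q$.

The score $\sum_j\omega_ja_jZ_j$ has conditional variance $N$ and is orthogonal to $g$. By Bessel's inequality, the conditional mean of $f(X)$ is at most
$$\sqrt{Nq(1-\varrho^2)}-\tfrac12\psi_{\min}Nq\le\frac{1-\varrho^2}{2\psi_{\min}}.$$
Since $\mathbb Eq=1$, Cauchy–Schwarz gives $\mathbb E\varrho^2\ge\rho^2$. This proves (D.1).

**Proof of Corollary 1.** The slope bounds on $B$ give
$$B_*^2-B(\rho,1)^2\ge(1-\rho)(1+\rho+2\sqrt\gamma),$$
$$B_*^2-B(1,\rho)^2\ge\gamma(1-\rho)(1+\rho+2/\sqrt\gamma),$$
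with equality when $\lambda\le\gamma^{1/4}$. Substitute these into $\mathcal I$ and compare with (3). ∎

**Proof of Corollary 2.** By assumption, $\Phi(0)>(1+\sqrt\gamma)^2/2$. By (D.1) and continuity of $B_*$, there is $\rho_1<1$ such that the terms in (2) with $\rho\ge\rho_1$ stay below $\Phi(0)$ for $\lambda$ slightly above $\gamma^{1/4}$. The terms with $\rho\le\rho_1$ do not depend on $\lambda$ while $\lambda^2\rho_1\le\sqrt\gamma$. Thus $\Phi$ is constant on $[0,\lambda_1)$ for some $\lambda_1>\gamma^{1/4}$, and Theorem 2 gives $\widehat{\mathrm{ov}}\to0$.

For PCA, the construction in Lemma 3 with the empty design gives $s_\star\ge B_*-o_p(1)$. The top singular pair has vanishing maximum norm by Lemma 5(a). Lemma 1 with $c_J=-\lambda\,\mathrm{ov}$ therefore gives, for this pair,
$$\lambda\,\mathrm{ov}(u,v)\ge B_*-1-\sqrt\gamma-o_p(1).$$
The constant on the right is positive for $\lambda>\gamma^{1/4}$. ∎

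**Proof of Corollary 3.** The general bound follows from (D.1). Part 1 follows because $\psi_{\min}=1$ for the normal model.

For part 2, take $k$ equal weights and let $X$ be the constrained maximizer of $f$, rescaling the weights so that $\mathbb EX^2=1$. For the column profile, use a non-normal type. For the row profile, average over the random type. Lemma 6 gives $\Gamma_c(0),\Gamma_r(0)>1/2$ for large $k$.

For part 3, $\psi(m)=8\log\cosh(m/2)/m^2$ decreases in $|m|$, and $\psi(6)>0.513$. Hence $\tau<0.95$ for $D\le6$.

For the lower bounds, use one column. With $\chi=2Y-1$,
$$f(x)=\log2-\log(1+e^{-\chi ax}).$$
If $D\ge25$, let $aX=25\chi$ when $\chi g>0$, and $aX=3\chi$ otherwise, with $a=\sqrt{317}$. Then $\mathbb EX^2=1$, $\mathbb E(Xg)=22\,\mathbb E(g_+)/\sqrt{317}>0.4929$, and $\mathbb Ef(X)>0.6688$. Formula (3) gives $\tau>0.57$.

Finally, take $X$ proportional to $\chi$ times the value of $\chi g$ clipped to $[\epsilon,1/\epsilon]$, and take the largest admissible weight. Let $D\to\infty$ and then $\epsilon\to0$. The gain tends to $\log2$ and the correlation to $1/\sqrt2$. Therefore
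$$\liminf_{D\to\infty}\tau\ge\frac{\log2-1/4}{1-1/\sqrt2}>1.5 .\qquad∎$$

## References

Augeri, F., Guionnet, A. and Husson, J. (2021). Large deviations for the largest eigenvalue of sub-Gaussian matrices. *Comm. Math. Phys.* 383.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Barigozzi, M. and Cho, H. (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. *Electron. J. Stat.* 14.

Bartlett, M. S. (1937). Properties of sufficiency and statistical tests. *Proc. R. Soc. Lond. A* 160.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

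Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics* 220.

Chen, Y. and Li, X. (2022a). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika* 109.

Chen, Y. and Li, X. (2022b). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

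Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. *J. Amer. Statist. Assoc.* 115.

Collins, M., Dasgupta, S. and Schapire, R. E. (2001). A generalization of principal component analysis to the exponential family. *Adv. Neural Inf. Process. Syst.* 14.

Cook, N., Ducatez, R. and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv preprint.

Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* 37.

Feldheim, O. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20.

Grant, C., Jagannath, A. and Ko, J. (2025). Pseudo-maximum likelihood theory for high-dimensional rank one inference. arXiv preprint.

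Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Proc. 53rd Allerton Conference*.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* 62.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116.

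Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *J. Econometrics* 229.
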